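# The lifetime of personalization in collaborative–filtering based recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation algorithm should treat different users differently without confining each of them to one item. In the collaborative–filtering model of Bellina *et al.* this balance is found on the critical line where the popularity bias $\beta$ equals one. We ask how long it lasts, starting from the model's default initial ratings. For every finite similarity bias $\alpha>0$ and every finite system, we prove that it is transient: all users converge almost surely to the same profile. Moreover, the probability of consensus tends to one as $\beta\downarrow1$. We then fix the number $N$ of users and let the number $M$ of items grow. The lifetime of personalization is of order $M^{\alpha/(1-\alpha)}$ for $\alpha<1$, exponential in $\sqrt M$ for the standard algorithm $\alpha=1$, and doubly exponential in $\sqrt M$ for $\alpha>1$. In the last case we find the exact scaling limit: users merge like the components of the Erdős–Rényi random graph process. The same graph gives the final state just above the line. For $\alpha>1$ and $\beta=1+e^{-(\alpha-1)z\sqrt M}$, the filter bubbles converge in law to the components of $G(N,1-e^{-z^2/2})$.

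## I. Introduction

A recommender system learns from choices that it has itself influenced. This feedback can lock users into narrow interests, and it can also make them all alike. Bellina, Castellano, Pineau, Iannelli and De Marzo [1] introduced a model of user–user collaborative filtering that displays both effects. They describe a disordered phase for $\beta<1$ and, for $\beta>1$, a consensus phase at $\alpha<1$ and a polarized phase at $\alpha>1$. They single out the line $\beta=1$ as the useful regime, where recommendations are both diverse and personalized. Their analysis of this line rests on an exact mapping to independent Pólya urns at $\alpha=\infty$, an approximate mapping at $\alpha=0$, and simulations.

Interacting urns have mostly been studied with a prescribed coupling. Linearly reinforced urns synchronize under a mean-field interaction [2] and on fixed irreducible networks [3]. With superlinear reinforcement, weakly coupled urns can disagree forever [4]. For two urns, Xia [5] recently identified the critical coupling and showed that it vanishes linearly as the reinforcement exponent decreases to one. State-dependent couplings are covered by the convergence theorem of Hendrickx and Tsitsiklis [6], which concerns averaging dynamics without sampling noise. The influence of recommenders on the discovery of new items has been modeled in Ref. [7].

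These results do not determine the fate of the critical line. In collaborative filtering the coupling is generated by the clicks themselves. When the catalog is large, users first settle on disjoint sets of items, and their interaction decays. It revives only when two of them happen to pick the same item.

In this paper we follow that process to its end. We first show that, in a finite system with finite $\alpha$, personalization on the critical line always disappears. We then determine its lifetime for a fixed number of users and a growing catalog. For $\alpha>1$ we find that rare shared items define a random graph, which governs both the merging of users at $\beta=1$ and the filter bubbles that form just above it. All proofs are in the appendices.

## II. Definition of the model

There are $N\ge2$ users and $M\ge2$ items. The rating $r_{ui}(t)$ equals $r_0$ plus the number of clicks of user $u$ on item $i$. Throughout we take $r_0=1/(M-1)$, the default value in Ref. [1]. The profiles and their similarities are

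$$
x_u=\frac{r_u}{n_u},\qquad n_u=\sum_i r_{ui},\qquad s_{uv}=\frac{x_u\cdot x_v}{\|x_u\|_2\|x_v\|_2}.
$$

Each user clicks at the times of an independent Poisson process of rate one, and chooses item $i$ with probability

$$
p_{ui}=\sum_v W_{uv}f_i(x_v),\qquad 
W_{uv}=\frac{s_{uv}^\alpha}{\sum_w s_{uw}^\alpha},\qquad 
f_i(x)=\frac{x_i^\beta}{\sum_j x_j^\beta}. \tag{1}
$$

The sequence of clicks has exactly the law defined in Ref. [1]. We have only replaced the time step $1/N$ by an exponential variable with the same mean. We always assume $0<\alpha<\infty$ and $\beta=1+\delta\ge1$.

We say that the system **freezes** into a partition of the users if, after a finite time, all members of each block click only on one common item, and different blocks use different items. The blocks are the filter bubbles. **Consensus** means freezing into a single block, and its probability is denoted by $P_C$.

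## III. Behavior of finite systems

At $\alpha=\infty$ and $\beta=1$ the users are treated in Ref. [1] as independent urns, whose profiles have distinct limits. No finite similarity bias has this effect.

**Theorem 1.** *Fix $N,M\ge2$ and $0<\alpha<\infty$.*

*(a) If $\beta=1$, then almost surely all profiles converge to one common random vector, whose entries are all positive.*

*(b) As $\beta\downarrow1$, we have $P_C\to1$.*

Thus diversity survives on the critical line, while personalization does not. At finite size the line is bordered from above by consensus even when $\alpha$ is large. Part (a) is proved in Appendix A and part (b) in Appendix E.

## IV. Time scales on the critical line

### A. Three regimes

Fix $\epsilon\in(0,1/2)$. Let $T_-$ be the first time at which two distinct users who have both clicked have similarity at least $\epsilon$. Let $T_+$ be the supremum of the times at which some pair has similarity at most $1-\epsilon$. These times mark the beginning and the end of the loss of personalization.

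**Theorem 2.** *Fix $N,\alpha,\epsilon$ and let $\beta=1$. For every $\eta>0$ there is a constant $C$ such that, for all large $M$, the following holds with probability at least $1-\eta$ for both $T=T_-$ and $T=T_+$.*

- **Polynomial lifetime**, $0<\alpha<1$:
$$C^{-1}M^{\alpha/(1-\alpha)}\le T\le CM^{\alpha/(1-\alpha)}.$$
- **Stretched exponential lifetime**, $\alpha=1$:
$$C^{-1}\sqrt M\le \ln T\le C\sqrt M.$$
- **Doubly exponential lifetime**, $\alpha>1$:
$$C^{-1}\sqrt M\le \ln\ln T\le C\sqrt M.$$

The standard algorithm, $\alpha=\beta=1$, therefore separates two very different behaviors that have the same kind of final state.

The following heuristic explains the scales. While two users share no item, their similarity is about $1/(Mt)$, so they copy each other at rate $(Mt)^{-\alpha}$. For $\alpha<1$ the first copy occurs near time $M^{\alpha/(1-\alpha)}$.

For $\alpha\ge1$ chance coincidences come first. A user discovers a given item at rate about $1/(Mt)$, and an item discovered at time $e^{\xi}$ keeps a share of about $e^{-\xi}$. Two users thus acquire a similarity of about $e^{-L}$, where $L$ is the smallest sum of their two values of $\xi$ over all items. The mean number of items with sum below $L$ is about $L^2/(2M)$, so $L$ is of order $\sqrt M$. The similarity then grows according to $ds/d\ln t\approx s^\alpha$. This takes a logarithmic time of order $L$ if $\alpha=1$, and of order $e^{(\alpha-1)L}$ if $\alpha>1$.

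### B. The merging of users

For $\alpha>1$ we obtain the limit law. Attach to the pairs of users independent variables $\ell_{uv}$ with

$$
\mathbb P(\ell_{uv}>z)=e^{-z^2/2}.
$$

Let $G_z$ be the graph whose edges are the pairs with $\ell_{uv}\le z$. This is the Erdős–Rényi process [8], with edge probability $q(z)=1-e^{-z^2/2}$. We write $\mathcal C_N(q)$ for the probability that $G(N,q)$ is connected.

**Theorem 3.** *Fix $N$, $\epsilon$ and $\alpha>1$, let $\beta=1$, and for $z>0$ set*

$$
t_z=\exp\left(e^{(\alpha-1)z\sqrt M}\right).
$$

*As $M\to\infty$, jointly over all pairs and any finite set of values of $z$,*

$$
s_{uv}(t_z)\ \xrightarrow{\ d\ }\ \mathbf 1\{u\text{ and }v\text{ lie in the same component of }G_z\}.
$$

*Moreover,*

$$
\mathbb P(T_->t_z)\to e^{-N(N-1)z^2/4},\qquad 
\mathbb P(T_+\le t_z)\to\mathcal C_N(q(z)).
$$

Although the model contains no social network, the users form sharply separated communities. The similarity bias enters the limit only through the clock.

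## V. The crossover from consensus to polarization

A small excess $\delta$ of popularity bias needs a logarithmic time of about $1/\delta$ to act. It then makes permanent the communities that have formed so far.

**Theorem 4.** *Fix $N$, $\alpha>1$ and $z>0$. Let $M\to\infty$ and $\beta\downarrow1$ in such a way that*

$$
\frac{\ln[1/(\beta-1)]}{(\alpha-1)\sqrt M}\to z. \tag{2}
$$

*Then the system freezes with probability tending to one, and its partition into filter bubbles converges in law to the components of $G(N,q(z))$. In particular,*

$$
P_C\to\mathcal C_N\left(1-e^{-z^2/2}\right).
$$

For two users the limit is $q(z)$, and for three it is $3q(z)^2-2q(z)^3$. For every $N$ it increases from zero to one with $z$. The window (2) therefore contains a complete crossover from polarization to consensus.

If $N\to\infty$ is taken after $M\to\infty$, the classical random graph thresholds [8] split this crossover in two. A bubble containing a positive fraction of the users appears at $z\sim\sqrt{2/N}$. Consensus sets in at $z\sim\sqrt{2\ln N/N}$.

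## VI. Conclusions

On the critical line of the collaborative–filtering model, personalization is transient whenever the system size and the similarity bias are finite. For a fixed group of users and a large catalog, it can nevertheless last extremely long. Raising $\alpha$ through one changes its lifetime from polynomial in $M$ to doubly exponential in $\sqrt M$. This gives a precise sense in which the regime proposed in Ref. [1] works. For $\alpha>1$, one random graph describes both the loss of personalization and the formation of bubbles in the window (2).

Our asymptotic results keep $N$ fixed. They do not cover $N$ comparable to $M$, which is the setting of the fits to music data in Ref. [1]. For $\alpha\le1$ we have determined the scale of the lifetime but not its limit law.

## Appendix A: Pathwise estimates

We write $\tau=\ln t$, and a dot denotes $d/d\tau$. Differential inequalities hold almost everywhere. The definitions give

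$$
x_u\cdot x_v\le s_{uv}\le M\,x_u\cdot x_v,\qquad 
\frac{s_{uv}^\alpha}{N}\le W_{uv}\le s_{uv}^\alpha,\qquad
x_i^{1+\delta}\le f_i(x)\le(Mx_i)^\delta x_i. \tag{A1}
$$

In particular, $W_{uv}\le NW_{vu}$ and $\|f(x)-x\|_1\le2(M^\delta-1)$. Since $1-s_{uv}$ is half the squared distance between the two unit vectors,

$$
1-s_{uv}\le 2\|x_u-x_v\|_2^2/\|x_u\|_2^2. \tag{A2}
$$

### 1. Control of the noise

We use the random time change construction [9]. With independent unit Poisson processes $\Pi_{ui}$,

$$
r_{ui}(t)=r_0+\Pi_{ui}(a_{ui}(t)),\qquad a_{ui}(t)=\int_0^tp_{ui}(t')\,dt'.
$$

The probability vectors $y_u=a_u/t$ satisfy $\dot y_u=p_u-y_u$.

Let $K\ge1$ be the smallest number such that, for all $u,i$ and all $a,t\ge0$,

$$
|r_0+\Pi_{ui}(a)-a|\le a^{2/3}+K,\qquad |n_u(t)-t|\le t^{2/3}+K.
$$

By Chernoff bounds, $\sup_a(|\Pi(a)-a|-a^{2/3})$ has all moments. Each $n_u-Mr_0$ is also a unit Poisson process, so $\mathbb P(K>k)\le C_mNMk^{-m}$ for every $m$, uniformly in $\alpha$ and $\beta$. Thus $K$ is almost surely finite. As $M\to\infty$, it is below any fixed positive power of $M$ with probability tending to one.

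For $t\ge64K$ we have $t/2\le n_u\le2t$ and

$$
|t/n_u-1|\le2t^{-1/3}+2K/t. \tag{A3}
$$

The identity $x_{ui}-y_{ui}=[r_{ui}-a_{ui}+y_{ui}(t-n_u)]/n_u$ then gives $|x_{ui}-y_{ui}|\le4t^{-1/3}y_{ui}^{2/3}+4K/t$. Hence, for $0<b\le1$ and $tb\ge64K$,

$$
|x_{ui}-y_{ui}|\le8\left(\frac K{tb}\right)^{1/3}\max(y_{ui},b). \tag{A4}
$$

Set $c_0=(N+1)^{-N}$ and $\Lambda=(72/c_0)^3$. We call an interval $[t_0,t_e]$ **quiet at level** $b\in(0,1]$ if

$$
t_0b\ge\Lambda K,\qquad \delta\ln(eM/b)\,(1+\ln t_e)\le1/\Lambda.
$$

When $\delta=0$ the second condition is void, and $t_e=\infty$ is allowed. Quietness passes to subintervals and to higher levels.

On such an interval, (A1) and $x-x^{1+\delta}\le\delta x\ln(1/x)$ give $|f_i(x)-x_i|\le2\delta\ln(eM/b)\max(x_i,b)$. Together with (A4), this yields

$$
|f_i(x_u)-y_{ui}|\le\theta\max(y_{ui},b),\qquad 
\theta=8\left(\frac K{tb}\right)^{1/3}+4\delta\ln\frac{eM}b. \tag{A5}
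$$

The choice of $\Lambda$ ensures that $\sup\theta+\int\theta\,d\tau\le c_0/2$ on the interval.

### 2. Persistence of ratings

For a nonempty set $A$ of users, let

$$
Y_{Ai}=\max_{u\in A}y_{ui},\qquad \sigma_A=\max_{u\in A,\,v\notin A}s_{uv},
$$

with $\sigma_A=0$ if $A$ contains everyone.

**Lemma 1.** *The following hold on an interval $[t_0,t_e]$ that is quiet at level $b$.*

*(a) If $y_{ui}(t_0)\ge b$, then $x_{ui},y_{ui}\ge c_0b/4$ throughout.*

*(b) If $\int W_{uv}(y_{vi}-b)_+\,d\tau\ge4b/c_0$ over a bounded subinterval, then $y_{ui}\ge b$ somewhere in it.*

*(c) $Y_{Ai}(t)\le2\left[\max(Y_{Ai}(t_0),b)+N\int_{t_0}^t\sigma_A^\alpha\,d\tau\right]$.*

*Proof.* We adapt the geometrically weighted order statistics of Hendrickx and Tsitsiklis [6], truncating them at the value of user $u$. Drop the index $i$ and put

$$
F=\min_\pi\sum_{k=1}^N(N+1)^{-k}\min(y_{\pi(k)},y_u),
$$

where $\pi$ ranges over permutations. The minimum is attained by ordering the $y_w$ increasingly. For this order $F=\sum_wg_wy_w$, where a user of rank $k$ before $u$ has weight $(N+1)^{-k}$, user $u$ has the sum of the remaining weights, and later users have weight zero. Hence $g_u\ge c_0$ and $c_0y_u\le F\le y_u$. Also $g_w\ge Ng_v$ whenever $w$ precedes $v$. Since $F$ is a minimum of finitely many linear forms, $\dot F=\sum_wg_w\dot y_w$ almost everywhere.

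Let $\tilde y_v=\min(y_v,b)$. By (A5), $f_i(x_v)\ge\tilde y_v-\theta b+\frac12(y_v-b)_+$. When $y_u\le b$, every user with positive weight has $y_w=\tilde y_w$, so

$$
\dot F\ge\sum_{w,v}g_wW_{wv}(\tilde y_v-\tilde y_w)-\theta b+\frac{c_0}2\sum_vW_{uv}(y_v-b)_+.
$$

A pair with $w$ before $v$ contributes $(g_wW_{wv}-g_vW_{vw})(\tilde y_v-\tilde y_w)\ge0$ to the first sum. Therefore, if $y_u\le b$ on $[t',t'']$,

$$
y_u(t'')\ge c_0y_u(t')-\frac{c_0b}2+\frac{c_0}2\int_{t'}^{t''}\sum_vW_{uv}(y_v-b)_+\,d\tau.
$$

This proves (b) by contradiction. For (a), take $t'$ to be the last time before $t''$ at which $y_u=b$. We obtain $y_u\ge c_0b/2$, and (A4) gives the bound on $x_u$.

For (c), the function $Z=\max(Y_{Ai},b)$ satisfies $\dot Z\le\theta Z+N\sigma_A^\alpha$ by (A5). Gronwall's inequality concludes the proof. ∎

### 3. Synchronization and growth of a link

**Lemma 2.** *Let $t_0\ge64K$. Suppose that $A$ is connected by pairs whose similarity is at least $s>0$ throughout $[t_0,t]$. There are $C,\mu>0$, depending only on $N,\alpha,s$, such that for $u,v\in A$*

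$$
\|y_u(t)-y_v(t)\|_\infty\le C\Big[(t_0/t)^\mu+(K/t_0)^{1/3}+M^\delta-1+\sup_{[t_0,t]}\sigma_A^\alpha\Big].
$$

*The same bound holds for $x_u-x_v$.*

*Proof.* Write $\dot y_u=\sum_{v\in A}W_{uv}(y_v-y_u)+\psi_u$. By (A1) and (A4) with $b=1$,

$$
\|\psi_u\|_\infty\le8(K/t_0)^{1/3}+2(M^\delta-1)+N\sigma_A^\alpha.
$$

The homogeneous equation has matrix $B(\tau)-I$, with $B$ stochastic. Its propagator over one unit of $\tau$ is stochastic. Expanding it in time-ordered products of $B$ and keeping one connecting path shows that every entry is at least $e^{-1}(s^\alpha/N)^N/N!$. Each unit of $\tau$ therefore contracts the diameter of $A$ by a fixed factor, while the forcing adds at most $2\sup\|\psi_u\|_\infty$. Iterating gives the claim for $y$, and (A4) gives it for $x$. ∎

**Lemma 3.** *Let $\alpha\ge1$, and let $[t_0,t_e]$ be quiet at level $b\le\kappa/2$. Suppose that throughout this interval $s_{uv}\ge b$ and $x_{vj},y_{vj}\ge\kappa$ for a fixed item $j$. Then $s_{uv}(t)\ge c_0\kappa^2/8$ whenever $t\le t_e$ and*

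$$
\ln(t/t_0)\ge C(N,\alpha,\kappa)\,b^{1-\alpha}\ln(e/b).
$$

*Proof.* Choose levels $b_k=2^kb_0$, $0\le k\le m$, with $b\le b_0<2b$ and $b_m=\kappa/2$. Stage $k$ ends when $y_{uj}$ is first at least $b_k$. During that stage $s_{uv}\ge c_0\kappa b_k/8$. For $k=0$ this follows from the hypothesis. For $k\ge1$ it follows from Lemma 1(a) and $s_{uv}\ge x_{uj}x_{vj}$.

Since $y_{vj}-b_k\ge\kappa/2$, Lemma 1(b) bounds the length of the stage in $\tau$ by $Cb_k^{1-\alpha}\le Cb^{1-\alpha}$. There are $O(\ln(e/b))$ stages. After the last one, Lemma 1(a) gives the conclusion. ∎

### 4. Proof of Theorem 1(a)

Eventually $p_{ui}\ge r_0/(2t)$, so every $a_{ui}$ diverges. Choose $t_0$ such that all $a_{ui}(t_0)\ge\Lambda K$. Lemma 1(a) at level $\Lambda K/t_0$ bounds all $x_{ui}$, and hence all similarities, away from zero on $[t_0,\infty)$.

Lemma 2 on $[\sqrt t,t]$ now shows that differences between users decay as a power of $t$. By (A4), so does $\dot y_u=p_u-y_u$. This derivative is therefore integrable in $\tau$, and all profiles converge to a common positive limit. ∎

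## Appendix B: The cold start

In Appendices B–D we fix $N$ and $\alpha$ and let $M\to\infty$. We treat two cases together:

- $\delta=0$, in which case we set $H=\infty$;
- $\alpha>1$ and (2) holds, in which case we define $H$ by $\ln H=1/(M\delta)$.

For large $M$, the second condition of quietness holds up to time $H$ at every level $b\ge e^{-M^{2/3}}$. All levels used below are in this range.

We say that a statement holds **typically** if, for every $\eta>0$, its positive constants can be chosen independently of $M$ so that it has probability at least $1-\eta$ for large $M$. Let $j_u$ be the first item clicked by $u$.

**Lemma 4.** *Let $t_1=t_1(M)\to\infty$ satisfy*

$$
\ln t_1=o(\sqrt M),\qquad M^{-\alpha}\int_0^{t_1}(1+t)^{-\alpha}dt\to0. \tag{B1}
$$

*Typically every user has clicked by time $C$, and for $t\le t_1$ and $u\ne v$:*

- *$x_{uj_u}\ge\kappa$ once $u$ has clicked;*
- *$s_{uv}\le CM^{-1/2}$ if exactly one of $u,v$ has clicked;*
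- *$s_{uv}\le C/[M(1+t)]$ if both have clicked.*

*Proof.* First consider independent Pólya urns, for which $p_u=x_u$. Typically all users click by time $C$, and $n_u\ge\kappa(1+t)$ for all $t$.

After the first click, item $j_u$ has mass $1+r_0$ and the other items have total mass $1$. Under the monotone coupling, its share dominates that of a two-color Pólya urn started from $(1,1)$. The latter has an almost surely positive infimum, which gives the first property.

A given user clicks on a given item before $t_1$ with probability at most $r_0\int_0^{t_1}\mathbb E[1/n_u]\,dt\le r_0(1+\ln t_1)$. The probability that two users share an item by time $t_1$ is thus at most $N^2Mr_0^2(1+\ln t_1)^2\to0$.

If they share none, then $x_u\cdot x_v\le r_0(1/n_u+1/n_v)$. Since the norms are at least $\kappa$, the third property follows. The second holds because a user who has not clicked has the uniform profile.

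Now couple the model to these urns, using the same clocks and a maximal coupling of each click. While they agree, a click of $u$ differs with probability at most

$$
\sum_{v:\,x_v\ne x_u}s_{uv}^\alpha+M^\delta-1.
$$

Pairs in which neither user has clicked do not contribute. Stop when the urns first violate one of the listed properties. The probability of a disagreement up to this time and before $t_1$ is at most

$$
C\Big[M^{-\alpha/2}+M^{-\alpha}\int_0^{t_1}(1+t)^{-\alpha}dt+t_1\delta\ln M\Big],
$$

which tends to zero. ∎

Apply the lemma with $t_1=M^{\alpha/2}$. By (A4) and Lemma 1(a), after decreasing $\kappa$ we typically have

$$
x_{uj_u}(t),\ y_{uj_u}(t)\ge\kappa\qquad\text{for all }u\text{ and }M^{\alpha/2}\le t\le H. \tag{B2}
$$

In this range (A2) gives

$$
1-s_{uv}\le4\kappa^{-2}\|x_u-x_v\|_\infty. \tag{B3}
$$

## Appendix C: The graph of shared items

Let $E_{ui}$ be the first point of $\Pi_{ui}$. These are independent unit exponentials, and $u$ first clicks on $i$ when $a_{ui}$ reaches $E_{ui}$. Define

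$$
\xi_{ui}=E_{ui}/r_0,\qquad L_{uv}=\min_i(\xi_{ui}+\xi_{vi}).
$$

**Lemma 5.** *The variables $L_{uv}/\sqrt M$ converge jointly in law to the independent variables $\ell_{uv}$.*

*Proof.* Fix thresholds $z_{uv}\ge0$. For one item, the event $\xi_{ui}+\xi_{vi}\le z_{uv}\sqrt M$ has probability $z_{uv}^2/(2M)+O(M^{-3/2})$. Two such events for distinct pairs force at least three exponentials to be $O(M^{-1/2})$, so their intersection has probability $O(M^{-3/2})$. Independence over items gives

$$
\mathbb P\big(L_{uv}>z_{uv}\sqrt M\text{ for all }u<v\big)
=\Big[1-\sum_{u<v}\frac{z_{uv}^2}{2M}+O(M^{-3/2})\Big]^M
\to\prod_{u<v}e^{-z_{uv}^2/2}.\qquad ∎
$$

In the next two proofs we work on the typical event where (B2) holds, $K\le M^{1/8}$, and all $L_{uv}\le C\sqrt M$.

### 1. Formation of links

**Lemma 6.** *Let $\alpha\ge1$. Typically, every pair satisfies $s_{uv}(t)\ge c$ for all $t\le H$ with*

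$$
\ln t\ge C\sqrt M\,\exp\left[(\alpha-1)(L_{uv}+2M^{1/4})\right].
$$

*Proof.* Let $i$ attain the minimum in $L_{uv}$. For $64K\le t\le e^M$ we have $x_{wi}\ge r_0/(2t)$ for every $w$. Hence (A1) gives $f_i(x_w)\ge(1-1/M)x_{wi}$ for large $M$. Using $x_{wi}\ge r_0/n_w$ and (A3), we obtain

$$
a_{ui}(t)\ge r_0(\ln t-C\ln M).
$$

Thus $u$ has clicked on $i$ by time $M^Ce^{\xi_{ui}}$. From then until time $e^M$, self-interaction alone gives $p_{ui}\ge1/(4Nt)$. At $t_u=\exp(\xi_{ui}+M^{1/4})$ we therefore have

$$
a_{ui}(t_u)\ge\frac{M^{1/4}-C\ln M}{4N}\ge\Lambda K.
$$

Lemma 1(a) at level $\Lambda K/t_u$ yields $x_{ui}\ge1/t_u$ on $[t_u,H]$. The same argument applies to $v$. Hence

$$
s_{uv}\ge b:=\exp(-L_{uv}-2M^{1/4})
$$

on $[M/b,H]$, an interval that is quiet at level $b$. Lemma 3 with $j=j_v$ completes the proof. ∎

### 2. Persistence of cuts

For a nonempty proper set $A$ of users, let $L_A=\min_{u\in A,\,v\notin A}L_{uv}$. The next lemma assumes nothing about the interactions on either side of the cut. It therefore remains valid while users on the same side merge.

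**Lemma 7.** *Let $\alpha>1$, fix $0<\zeta<\zeta'$, and set $t_1=e^{M^{1/4}}$ and $t_2=e^{\zeta\sqrt M}$. Typically, every $A$ with $L_A\ge\zeta'\sqrt M$ satisfies*

$$
\sigma_A(t)\le\frac{M^3}{\min(t,t_2)}\qquad\text{whenever } t_1\le t\le H\ \text{ and }\ \ln t\le M^{-3\alpha}t_2^{\alpha-1}.
$$

*Proof.* Let $B$ be the complement of $A$, and write $\sigma=\sigma_A=\sigma_B$.

*Up to time $t_2$.* Let $t'$ be the minimum of $t_2$ and $\inf\{t\ge t_1:\sigma(t)>10/t\}$. Let $\hat\sigma$ be the largest similarity across the cut among pairs in which at least one user has clicked, or zero if there is no such pair. By Lemma 4, typically $\hat\sigma=\sigma$ after $t_1$, and

$$
J:=\int_0^{t'}\hat\sigma^\alpha\,dt\le CM^{-\alpha/2}.
$$

Let $D_{Ai}$ be the first time a member of $A$ clicks on $i$, and put $\xi_{Ai}=\min_{u\in A}\xi_{ui}$. For $u\in A$ and $t<D_{Ai}$,

$$
p_{ui}\le M^\delta r_0/\min_vn_v+N\hat\sigma^\alpha.
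$$

We integrate, using $n_v\ge1$ before time $64K$ and (A3) afterwards. For $t\le\min(D_{Ai},t')$ this gives

$$
a_{ui}(t)\le r_0(\ln_+t+\omega),\qquad \omega=C(M^{1/8}+M^{1-\alpha/2})=o(\sqrt M). \tag{C1}
$$

In particular, $\xi_{Ai}\le\ln_+D_{Ai}+\omega$ if $D_{Ai}\le t'$. We claim that

$$
x_{ui}(t)\le t_1e^{\omega-\xi_{Ai}}\qquad(u\in A,\ D_{Ai}\le t\le t'). \tag{C2}
$$

If $D_{Ai}\le t_1$, the right side is at least one. Otherwise (C1) gives $Y_{Ai}(D_{Ai})\le1/D_{Ai}$. We also have $\int_{D_{Ai}}^{t'}\sigma^\alpha d\tau\le J/D_{Ai}$. Lemma 1(c) and (A4), at level $\Lambda K/D_{Ai}$, then give $x_{ui}\le8\Lambda K/D_{Ai}\le t_1/D_{Ai}$. This proves (C2), and the same bound holds for $B$.

Take $u\in A$, $v\in B$ and $t\in[t_1,t']$. The items that have not been clicked on both sides contribute at most $4r_0/t$ in total to $x_u\cdot x_v$. For the others we use (C2) and $\xi_{Ai}+\xi_{Bi}\ge L_A$. Thus, for large $M$,

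$$
\sigma(t)\le\frac8t+M^2t_1^2e^{2\omega-\zeta'\sqrt M}\le\frac9t.
$$

This includes $t=t'$, so right continuity forces $t'=t_2$.

*After time $t_2$.* Put $b=M/t_2$ and $Z_{Ai}=\max(Y_{Ai}(t_2),b)$, and define $Z_{Bi}$ likewise. By (A4), $Z_{Ai}\le2\big(b+\sum_{u\in A}x_{ui}(t_2)\big)$. Consequently

$$
\sum_iZ_{Ai}Z_{Bi}\le4\big(Mb^2+Nb+N^2\sigma(t_2)\big)\le Cb.
$$

As long as $t\le H$ and $N\int_{t_2}^t\sigma^\alpha d\tau\le b$, Lemma 1(c) and (A4) give $x_{ui}\le8Z_{Ai}$ on $A$ and $x_{vi}\le8Z_{Bi}$ on $B$. Hence $\sigma\le CMb\le M^3/t_2$. If also $\ln t\le M^{-3\alpha}t_2^{\alpha-1}$, this bound implies $N\int_{t_2}^t\sigma^\alpha d\tau\le N/t_2<b$. By continuity, the integral condition cannot fail in the stated range. ∎

## Appendix D: The lifetime of personalization

### 1. The case $\alpha\le1$

Lemma 4 gives $\mathbb P(T_\pm\ge t_1)\to1$ for every sequence satisfying (B1). This includes every diverging $t_1=o(M^{\alpha/(1-\alpha)})$ if $\alpha<1$, and every diverging $t_1$ with $\ln t_1=o(\sqrt M)$ if $\alpha=1$. A diagonal argument gives the lower bounds in Theorem 2.

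For the upper bounds it suffices to find a time $t_0$, of the asserted size, after which all similarities typically stay above a constant. Indeed, Lemma 2 applied to all users, together with (B3), then gives $T_\pm\le Ct_0$. For $\alpha=1$, Lemma 6 provides $t_0=e^{C\sqrt M}$.

For $\alpha<1$, put $t_*=\Theta M^{\alpha/(1-\alpha)}$ with $\Theta\ge1$. Fix $u\ne v$ and let $j=j_v$. Consider the process on $[t_*,2t_*]$, stopped if $x_{vj}<\kappa$ or $n_u>4t_*$. Typically it is not stopped. Before stopping,

$$
p_{uj}\ge W_{uv}x_{vj}\ge\frac\kappa N\Big(\frac{\kappa\,r_{uj}}{4t_*}\Big)^\alpha.
$$

The expected time spent with $r_{uj}=r_0+k$ is therefore at most $Ct_*^\alpha(r_0+k)^{-\alpha}$. Summing over $0\le k\le\rho t_*$ gives at most

$$
Ct_*\left(\Theta^{\alpha-1}+\rho^{1-\alpha}\right).
$$

Choose $\Theta$ large and $\rho$ small. By Markov's inequality, typically $r_{uj_v}(2t_*)\ge\rho t_*$ for all $u\neq v$. Then (A4), Lemma 1(a) and (B2) give $s_{uv}\ge c$ from $t_0=2t_*$ onwards. This proves Theorem 2 for $\alpha\le1$. ∎

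### 2. The case $\alpha>1$

Let $\Gamma_z$ be the graph whose edges are the pairs with $L_{uv}\le z\sqrt M$. Set $t_*=t_z$ if $\delta=0$, and $t_*=H$ under (2). In both cases

$$
\ln\ln t_*=(\alpha-1)(z+o(1))\sqrt M.
$$

By Lemma 5, typically no $L_{uv}/\sqrt M$ lies within $2h$ of $z$, for a small constant $h>0$. Lemma 6 then shows that every edge of $\Gamma_z$ has similarity at least $c$ on $[\sqrt{t_*},H]$. Lemma 7, with $\zeta=z+h$ and $\zeta'=z+2h$, shows that every component $A$ satisfies

$$
\sigma_A\le\lambda:=M^3e^{-(z+h)\sqrt M}\qquad\text{on }[\sqrt{t_*},t_*]. \tag{D1}
$$

By Lemma 2, for $u,v$ in the same component,

$$
\|x_u(t_*)-x_v(t_*)\|_1+\|y_u(t_*)-y_v(t_*)\|_1\le e^{-c\sqrt M}. \tag{D2}
$$

In view of (A2), $s_{uv}(t_*)$ differs from the indicator that $u$ and $v$ are connected in $\Gamma_z$ by a quantity tending to zero in probability. Lemma 5 now gives the joint convergence in Theorem 3.

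Let $\delta=0$. If $\Gamma_z$ has no edges, Lemmas 4 and 7, the latter applied to single users, typically give $T_->t_z$. If it has an edge, (D2) gives $T_-\le t_z$.

If $\Gamma_z$ is disconnected, (D1) gives $T_+>t_z$. If it is connected, Lemma 2 applies to all users on $[\sqrt{t_z},t]$ for every $t\ge t_z$, and gives $T_+\le t_z$.

This completes the proof of Theorem 3. Both limit laws are concentrated on $0<z<\infty$, so the last case of Theorem 2 follows. ∎

## Appendix E: Freezing above the critical line

We use two classical results.

- **Monopoly** (Rubin's exponential embedding [10]; see also [11]). Consider an urn with finitely many colors and positive initial masses. At each step it adds one unit to a color chosen with probability proportional to its mass raised to the power $\beta>1$. Almost surely only one color is chosen infinitely often.
- **Absolute continuity** (Kabanov, Liptser and Shiryaev [12]). Let $P,Q$ be laws of a sequence in a finite alphabet, with positive one-step conditional probabilities $P_k,Q_k$. Put $S=\sum_k\|\sqrt{P_k}-\sqrt{Q_k}\|_2^2$. If $P(S<\infty)=1$, then $P\ll Q$.

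In general the second result shows that the restriction of $P$ to $\{S<\infty\}$ is absolutely continuous with respect to $Q$. To see this, switch from $P_k$ to $Q_k$ once the partial sum exceeds a given bound, and let the bound grow.

Fix a partition of the users. Let $\sigma$ be the largest similarity between different blocks, with $\sigma=0$ for a single block. Let $\Delta$ be the largest value of $\|y_u-y_v\|_1$ within a block. Put $\nu=8M(K/t)^{1/3}$, which bounds $\|x_u-y_u\|_1$ for $t\ge64K$ by (A4).

**Lemma 8.** *There is a constant $C_0=C_0(N,\alpha)$ with the following property. Suppose that $\delta>0$, that $\beta M^\delta\le3/2$, and that at some time $t_*$*

$$
\Delta,\ \nu\le\frac1{C_0M}.
$$

*If there are several blocks, suppose also that $\alpha>1$ and that, at time $t_*$ and for some $\lambda>0$,*

$$
\sigma\le\lambda\le\frac1{C_0M^4},\qquad C_0M^{3\alpha}\lambda^{\alpha-1}\le\delta,\qquad C_0M\nu\le\delta\lambda.
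$$

*Almost surely on this event, the system freezes into the given partition.*

*Proof.* Since $\sum_jx_j^\beta\ge M^{-\delta}$, the map $f$ is Lipschitz in $\ell^1$ on the simplex, with constant $2\beta M^\delta\le3$. By (A1) and $1-3^{-\delta}\ge\delta/2$, every block $A$ satisfies

$$
\dot Y_{Ai}\le-\frac\delta2Y_{Ai}+3\nu+N\sigma^\alpha\qquad\text{whenever }Y_{Ai}\le\frac1{3M}. \tag{E1}
$$

In Steps 1 and 2, the constants $C$ depend only on $N$ and $\alpha$.

*Step 1: different blocks stay apart.* This step is needed only for several blocks. Set $m_{Ai}=Y_{Ai}(t_*)+\lambda$, which is at most $\max_{u\in A}x_{ui}(t_*)+2\lambda$. For different blocks,

$$
m_{Ai}m_{Bi}\le9\lambda\le(3M)^{-2}.
$$

Call $(A,i)$ low if $m_{Ai}\le1/(3M)$. At least one of $(A,i)$ and $(B,i)$ is low. Let $V$ be the maximum of $Y_{Ai}/m_{Ai}$ over low pairs, so that $V(t_*)<1$.

While $V\le1$, every pair, low or not, has $Y_{Bi}\le3Mm_{Bi}$. Hence $y_u\cdot y_v\le27M^2\lambda V$ across blocks, and

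$$
\sigma\le27M^3\lambda V+2M\nu.
$$

Insert this into (E1), using $m_{Ai}\ge\lambda$ and $V^\alpha\le V$. For $C_0$ large,

$$
\dot V\le-\frac\delta4V+\frac{CM\nu}\lambda,\qquad \frac{CM\nu}\lambda\le\frac\delta8.
$$

Thus $V<1$ forever, and $V\to0$ because $\nu\to0$. It follows that $\sigma\le29/(C_0M)$ forever and $\sigma\to0$.

*Step 2: each block stays together.* By (A2), if $M(\Delta+2\nu)$ and $\sigma$ are below a small constant, then $\sum_{w\in A}|W_{uw}-1/|A||\le1/12$ for $u\in A$. Let $\bar f$ be the mean of $f(x_w)$ over $A$. Then

$$
p_u-\bar f=\sum_{w\in A}\Big(W_{uw}-\frac1{|A|}\Big)(f(x_w)-\bar f)+\sum_{w\notin A}W_{uw}(f(x_w)-\bar f),
$$

whose $\ell^1$ norm is at most $(\Delta+2\nu)/4+2N\sigma^\alpha$. Therefore

$$
\dot\Delta\le-\Delta/2+\nu+4N\sigma^\alpha. \tag{E2}
$$

The forcing is at most $C/(C_0M)$ and tends to zero. For $C_0$ large, the smallness condition persists and $\Delta\to0$.

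*Step 3: vanishing items are clicked finitely often.* From now on constants may depend on all parameters and on the sample path. By (E1), either $Y_{Ai}\to0$ or $\liminf Y_{Ai}\ge1/(3M)$. Call $i$ dead in $A$ in the first case and alive in the second. Since $\Delta\to0$, the share of an alive item stays bounded away from zero for every member of the block. Since $\sigma\to0$, no item is alive in two blocks.

Let $X$ be the maximum of $Y_{Ai}$ over dead pairs, or zero if there are none. By (A4) with $b=64K/t$, dead coordinates of $x$ are $O(X+1/t)$, and hence so is $\sigma$. Their click rates are thus $O((X+1/t)^\gamma)$, where $\gamma=\min(\alpha,\beta)>1$ for several blocks and $\gamma=\beta$ for one.

For every small $\eta>0$ we eventually have $\dot X\le-(1-\eta)X+1/t$, so $X=O(t^{\eta-1})$. Choosing $\gamma(1-\eta)>1$ makes the dead rates integrable in $t$. Dead items therefore receive finitely many clicks. Their shares and $\sigma$ are then $O(1/t)$, and (E2) gives $\Delta=O(t^{-1/3})$.

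*Step 4: comparison with one urn per block.* The pooled profile of $A$ is

$$
\bar x_A=\sum_{w\in A}\pi_wx_w,\qquad \pi_w=\frac{n_w}{\sum_{v\in A}n_v}.
$$

For $u,w\in A$, both $x_w-\bar x_A$ and $W_{uw}-\pi_w$ are $O(t^{-1/3})$. For an alive item $i$, removing the dead coordinates changes $f_i$ by $O(1/t)$ and leaves a function with bounded second derivatives near these profiles. Expand it around $\bar x_A$ and use $\sum_w\pi_w(x_w-\bar x_A)=0$. This gives

$$
p_{ui}=f_i(\bar x_A)+O(t^{-2/3}).
$$

For a dead item, both $p_{ui}$ and $f_i(\bar x_A)$ are $O(t^{-\gamma})$. Hence

$$
\sum_i\Big(\sqrt{p_{ui}}-\sqrt{f_i(\bar x_A)}\Big)^2=O(t^{-4/3}+t^{-\gamma}).
$$

The $k$-th click occurs at a time asymptotic to $k/N$, so these quantities are summable over clicks.

Let $Q$ be the law of the click sequence when every member of each block $A$ uses $f(\bar x_A)$ in place of $p_u$. Under $Q$ the pooled ratings of each block form a nonlinear urn, so each block ends in monopoly. We have shown that $S<\infty$ almost surely on the event of the lemma. By absolute continuity, monopoly also holds there under the true law. The winning item of a block is alive in it, so different blocks have different winners. ∎

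*Proof of Theorem 1(b).* Fix $\eta>0$. By part (a) and the uniform tail bound on $K$, there is a deterministic time $t_*$ with two properties:

- at $\beta=1$, all distances $\|x_u(t_*)-x_v(t_*)\|_1$ are at most $1/(3C_0M)$ with probability at least $1-\eta$;
- for every $\beta$, we have $\nu(t_*)\le1/(3C_0M)$ with probability at least $1-\eta$.

The law of the ratings at $t_*$ is continuous in $\beta$ in total variation. Indeed, the law of the number of clicks does not depend on $\beta$, and (1) is continuous in $\beta$. For $\beta$ close to one, Lemma 8 with a single block therefore applies with probability at least $1-3\eta$. ∎

*Proof of Theorem 4.* Take $t_*=H$, the partition into components of $\Gamma_z$, and $\lambda$ as in (D1). There are finitely many partitions, so Lemma 8 may be applied to this random one. Typically (D1) and (D2) hold, and $\nu(H)$ is doubly exponentially small in $\sqrt M$. Moreover, $\beta M^\delta\to1$ and

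$$
M^{3\alpha}\lambda^{\alpha-1}/\delta=e^{-(\alpha-1)(h+o(1))\sqrt M}\to0.
$$

All hypotheses of Lemma 8 are thus typically satisfied. With probability tending to one, the system freezes into the components of $\Gamma_z$. Lemma 5 identifies their limit law. ∎
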